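# A Short Analysis of the Hybrid Proximal Algorithm for the Sum of Monotone Operators with a Nonspreading Multivalued Mapping

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong convergence theorem of Kaewyong, Kittiratanawasin, Pukdeboon, and Sitthithakerngkiet. Their algorithm seeks a point of a Hilbert space that is both a zero of the sum of a maximal monotone and an inverse strongly monotone operator and a fixed point of a compact-valued 1/2-nonspreading mapping $T$. Such a point is assumed to exist. Our proof rests on one inequality. It uses no weak convergence, no demiclosedness principle, and no nonexpansiveness property of resolvents. It also allows more general parameters and identifies the limit. The original proof uses a hypothesis omitted from the printed statement, namely that $Tp=\{p\}$ at every fixed point $p$. Under this hypothesis, every choice of values of $T$ gives convergence to a solution. Without it, we show that some choice still does, while others can fail.

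## 1. Introduction

Many problems in convex minimization and variational inequalities ask for a point $x$ of a Hilbert space $H$ such that

$$0\in Ax+Bx, \tag{1}$$

where $A$ and $B$ are monotone. For $B=0$, the proximal point algorithm of Martinet [1] and Rockafellar [2] iterates the resolvent $J_r^A=(I+rA)^{-1}$. In 1979, Lions and Mercier [3] and Passty [4] studied methods that treat the two operators separately, among them the forward-backward iteration

$$x_{n+1}=J_{r_n}^A(I-r_nB)x_n. \tag{2}$$

In general, these methods converge only weakly.

In 2008, Takahashi, Takeuchi, and Kubota [5] obtained strong convergence for nonexpansive mappings by projecting the initial point onto a decreasing sequence of convex sets. Kimura and Takahashi [6] analyzed this shrinking projection method through Mosco convergence. Bauschke, Chen, and Wang [7] analyzed it by a Cauchy sequence argument and showed that demiclosedness can be replaced by closedness under strong limits. Hecai [8] used a projection method for (1) together with the fixed point problem of a single-valued quasi-nonexpansive mapping, assuming demiclosedness.

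In 2016, Suantai et al. [9] studied nonspreading multivalued mappings and proved a demiclosedness principle for them. In 2018, Kaewyong et al. [10] combined such a mapping $T$ with (2) in the following scheme, which starts from $x_0\in C$ and $D_0=C$:

$$\begin{aligned}
u_n&=J_{r_n}^A(I-r_nB)x_n,\\
y_n&=a_nx_n+(1-a_n)z_n,\qquad z_n\in Tu_n,\\
D_{n+1}&=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\\
x_{n+1}&=P_{D_{n+1}}x_0.
\end{aligned} \tag{3}$$

Their main result [10, Theorem 3] asserts strong convergence to a point of $\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$ when this set is nonempty. It assumes that $A$ is maximal monotone, $B$ is $\alpha$-inverse strongly monotone, $T$ is compact-valued and 1/2-nonspreading, $a_n\to0$, $\sum a_n=\infty$, and $r_n\to r\in(0,\alpha)$. Their Condition (I), that $Tp=\{p\}$ at fixed points, is defined before the theorem and invoked in its proof, but is missing from the statement. Section 4 shows that it cannot simply be dropped.

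In this paper, we prove that theorem directly from the definitions and under weaker conditions on the parameters. We also show that, without Condition (I), the conclusion holds for a suitable choice of the points $z_n$. A single inequality, (12) below, shows both that the algorithm is well defined and that $u_n$ has the same limit as $x_n$. Remarks 3 and 4 credit the known ingredients and compare the proof with earlier arguments.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies $\langle x-P_Dx,\,q-P_Dx\rangle\le0$ for $x\in H$ and $q\in D$. Equivalently,

$$\|q-P_Dx\|^2\le\|q-x\|^2-\|P_Dx-x\|^2. \tag{4}$$

Let $K(C)$ be the family of nonempty compact subsets of $C$. For $E,F\in K(C)$, the distance $d(x,E)=\inf_{y\in E}\|x-y\|$ is continuous in $x$, and the *Hausdorff metric* is

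$$\mathscr H(E,F)=\max\Big\{\sup_{x\in E}d(x,F),\ \sup_{y\in F}d(y,E)\Big\}. \tag{5}$$

A mapping $T:C\to K(C)$ is *1/2-nonspreading* if

$$2\mathscr H(Tx,Ty)^2\le d(y,Tx)^2+d(x,Ty)^2,\qquad\forall x,y\in C. \tag{6}$$

We write $\mathrm{Fix}(T)=\{p\in C:p\in Tp\}$.

*Condition (I).* For every $p\in\mathrm{Fix}(T)$, one has $Tp=\{p\}$.

In [10] this is written as $d(x,Tp)=\|x-p\|$ for all $x\in H$. Taking $x\in Tp$ shows that the two forms agree.

A mapping $B:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\qquad\forall x,y\in C. \tag{7}$$

By the Cauchy–Schwarz inequality, $B$ is then $(1/\alpha)$-Lipschitz.

An operator $A:H\to2^H$, with domain $D(A)=\{x:Ax\ne\emptyset\}$, is *maximal monotone* if

$$v\in Ax\iff\langle v-w,x-y\rangle\ge0\ \text{ whenever } w\in Ay. \tag{8}$$

The right side is preserved under norm limits of $(x,v)$, so the graph of $A$ is closed. By Minty's theorem [11], for every $r>0$ the resolvent $J_r^A$ is a single-valued mapping from all of $H$ into $D(A)$. We need this fact only to give meaning to (3).

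## 3. Main Results

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A$ be maximal monotone with $D(A)\subseteq C$, let $B:C\to H$ be $\alpha$-inverse strongly monotone, and let $T:C\to K(C)$ be 1/2-nonspreading. Assume that $\Theta=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)\neq\emptyset$. Let $x_0\in C$, and let $\{a_n\}\subset[0,1)$ and $\{r_n\}\subset(0,2\alpha)$ satisfy*

(a) $\limsup_{n\to\infty}a_n<1$,

(b) $0<\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n<2\alpha$.

*Then the following hold.*

(i) *If $T$ satisfies Condition (I), then for every choice of the points $z_n\in Tu_n$, the sequence $\{x_n\}$ in (3) is well defined and converges strongly to the unique point of $\Theta$ nearest to $x_0$.*

(ii) *Without Condition (I), the points $z_n\in Tu_n$ can be chosen so that $\{x_n\}$ is well defined and converges strongly to a point of $\Theta$.*

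*Proof.* Fix $p\in\Theta$. In case (ii), always take $z_n$ to be a point of the compact set $Tu_n$ nearest to $p$.

*Step I. The basic inequality.* Suppose that $D_n\subseteq C$ is closed and convex, that $p\in D_n$, and that $x_n=P_{D_n}x_0$. This is true for $n=0$.

The number $\|z_n-p\|$ equals $d(z_n,Tp)$ in case (i) and $d(p,Tu_n)$ in case (ii). In either case, (5) and (6) give

$$2\|z_n-p\|^2\le2\mathscr H(Tu_n,Tp)^2\le\|z_n-p\|^2+\|u_n-p\|^2, \tag{9}$$

so $\|z_n-p\|\le\|u_n-p\|$. The definition of $u_n$ says that

$$\frac{x_n-u_n}{r_n}-Bx_n\in Au_n. \tag{10}$$

Put $e=x_n-u_n$ and $b=Bx_n-Bp$. Since $-Bp\in Ap$, we obtain

$$\frac1{r_n}\langle e,u_n-p\rangle\ \ge\ \langle b,u_n-p\rangle\ \ge\ \alpha\|b\|^2-\langle b,e\rangle\ \ge\ -\frac{\|e\|^2}{4\alpha}. \tag{11}$$

The first inequality is the monotonicity of $A$. The second is (7), because $u_n-p=(x_n-p)-e$. The third is $\|2\alpha b-e\|^2\ge0$. Inserting these bounds into $\|x_n-p\|^2=\|u_n-p\|^2+2\langle e,u_n-p\rangle+\|e\|^2$ yields

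$$\Big(1-\frac{r_n}{2\alpha}\Big)\|x_n-u_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2. \tag{12}$$

In particular, $\|z_n-p\|\le\|x_n-p\|$. Hence $\|y_n-p\|\le\|x_n-p\|$, that is, $p\in D_{n+1}$. The set $D_{n+1}$ is closed and convex, since it is cut from $D_n$ by the affine inequality $2\langle x,x_n-y_n\rangle\le\|x_n\|^2-\|y_n\|^2$. By induction, the algorithm is well defined, and both $p\in D_n$ and (12) hold for all $n$.

*Step II. The four sequences have a common limit.* For $m\ge n$ we have $x_m\in D_n$, so (4) gives

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2. \tag{13}$$

Thus $\|x_n-x_0\|$ is nondecreasing. It is bounded by $\|p-x_0\|$, so it converges, and (13) shows that $\{x_n\}$ is Cauchy. Its limit $x^*$ belongs to every $D_n$.

Since $x^*\in D_{n+1}$, we have $\|y_n-x^*\|\le\|x_n-x^*\|$, so $y_n\to x^*$. By (a), $z_n=x_n+(y_n-x_n)/(1-a_n)\to x^*$. The right side of (12) therefore tends to $0$, and (b) gives $u_n\to x^*$.

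*Step III. The limit is a solution.* By (b) and the continuity of $B$, the left side of (10) tends to $-Bx^*$. The graph of $A$ is closed, so $-Bx^*\in Ax^*$. Since $z_n\in Tu_n$, (5) and (6) give

$$2d(z_n,Tx^*)^2\le2\mathscr H(Tu_n,Tx^*)^2\le\|z_n-x^*\|^2+d(u_n,Tx^*)^2. \tag{14}$$

In the limit, $2d(x^*,Tx^*)^2\le d(x^*,Tx^*)^2$. As $Tx^*$ is closed, $x^*\in Tx^*$. Hence $x^*\in\Theta$.

In case (i), the point $p\in\Theta$ was arbitrary. Applying (4) to $p\in D_n$ and letting $n\to\infty$ gives $\|p-x^*\|^2\le\|p-x_0\|^2-\|x^*-x_0\|^2$. So $x^*$ is the unique point of $\Theta$ nearest to $x_0$. □

*Remark 2.* The assumptions $a_n\to0$ and $r_n\to r\in(0,\alpha)$ imply (a) and (b). Part (i) therefore contains [10, Theorem 3] with the Condition (I) used in its proof, and the assumption $\sum a_n=\infty$ is unnecessary. Part (ii) needs nothing beyond the printed hypotheses of that theorem. It is only an existence statement, since its choice of $z_n$ depends on a solution $p$.

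*Remark 3.* Several ingredients are known.

- The Cauchy argument (13) appears in [7, Lemma 1.2] and in [10].
- Testing $D_{n+1}$ at the limit point follows the approach of [6]. The observation that strong limits suffice is made in [7].
- Estimate (9) is the usual argument that a nonspreading mapping is quasi-nonexpansive; compare [9].
- The last two inequalities of (11) are the standard three-point estimate for inverse strongly monotone mappings. With $u_n$ in place of $z_n$, inequality (12) also follows from the known averagedness of the forward-backward operator [12, Proposition 26.1].

Our contribution is the reduction of the whole theorem to (9)–(14), together with the clarification of the role of Condition (I).

*Remark 4.* The only earlier proof of this theorem that we know is the one in [10]. It occupies displays (27)–(63) there and also imports the demiclosedness principle of [9]. Four parts of it are no longer needed.

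1. In [10, (45)–(56)], one first proves $Bx_n\to Bp$ and then uses firm nonexpansiveness of the resolvent to obtain $x_n-u_n\to0$. Here the latter limit is read off from (12), which has already served to show that $p\in D_n$.
2. In [10, (57)–(59)], the limit $x_n-z_n\to0$ is inferred from $a_n(1-a_n)\|x_n-z_n\|^2\to0$. This inference is not valid when $a_n\to0$. Solving the definition of $y_n$ for $z_n$ replaces the estimate and closes the gap.
3. The demiclosedness principle, which concerns weak limits, is replaced by the single substitution (14).
4. The passage from $J_{r_n}^A$ to $J_r^A$ after [10, (63)] needs continuity of the resolvent in its parameter. Taking the limit in (10) avoids this, and $\{r_n\}$ need not converge.

One could also assemble a proof by adapting the abstract result [7, Theorem 1.3]. That result supplies the convergence of $x_n$ and $y_n$, but it assumes that $\Theta\subseteq D_n$ and that the limit is a solution. Checking these assumptions by the general theory calls on the averagedness theorem in [12], an estimate for products of quasi-nonexpansive operators such as [13, Fact 2.8], the lemmas of [9], and an argument for varying $r_n$. The proof above replaces all of these, proofs included, by (9)–(12) and Step III.

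## 4. Numerical Example and Convergence Analysis

The following example, whose iterates can be computed exactly, shows that part (i) of Theorem 1 fails without Condition (I). It also illustrates part (ii).

*Example 1.* Take $H=\mathbb R$ and $C=[0,1]$, and define

$$Ax=\begin{cases}(-\infty,0],&x=0,\\ \{0\},&0<x<1,\\ [0,\infty),&x=1,\end{cases}\qquad Bx=x,\qquad Tx=[0,1]. \tag{15}$$

The operator $A$ is the normal cone operator of $C$, so it is maximal monotone with domain $C$. The mapping $B$ is 1-inverse strongly monotone. The mapping $T$ is 1/2-nonspreading because $\mathscr H(Tx,Ty)=0$, but it violates Condition (I). Here $\Theta=\{0\}$. With $x_0=1$, $a_n=1/(n+2)$, and $r_n=1/2$, all the printed hypotheses of [10, Theorem 3] hold.

If $z_n=1$ for all $n$, then by induction $y_n=1$, $D_n=C$, and $x_n=1$. The limit is not in $\Theta$.

If instead $z_n=0$ for all $n$, which is the choice made in part (ii), then $y_n=a_nx_n$ and $D_{n+1}=[0,(1+a_n)x_n/2]$. Hence

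$$x_n=\frac{n+2}{2^{n+1}}\longrightarrow0\in\Theta. \tag{16}$$
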